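# The Cost of the Zeros in Generalized Tensor CP Decomposition: Input-Sparsity Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized CP (GCP) decomposition fits a low-rank tensor to data under a non-Euclidean loss. Even for sparse data, the loss and its gradient are sums over every cell of the tensor, which is a main reason for using stochastic methods. We show that whether this cost can be avoided depends on the link function. Consider a rank-$R$ model of an order-$N$ tensor with $\nu$ nonzeros and side lengths summing to $S$.

For the Bernoulli loss with odds link and nonnegative factors, the sum over all cells and its gradient can be computed deterministically to $b$ bits in time $S(Rb)^{O(R)}$. Here $b$ also bounds the bit length of the factor entries, the order, and the logarithm of the tensor size. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant. At every rank, a randomized algorithm estimates this loss to relative error $\varepsilon$ in $\tilde O(R(S+R\nu+R/\varepsilon^2))$ arithmetic operations. The same sampler gives a stochastic mirror descent method that reaches a small expected KKT residual at a cost nearly linear in $\nu+S$, with no Lipschitz or boundedness assumption.

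For the log and logit links with signed factors, and side length $I$, even a crude approximation needs time $I^{\Omega(N)}$ at rank three under ETH. At logarithmic rank, the Strong ETH (SETH) rules out a polynomial improvement over uniform sampling in the worst case.

**Keywords:** generalized tensor CP decomposition, sparse tensors, input-sparsity time, importance sampling, stochastic mirror descent, fine-grained complexity.

## 1 Introduction

Given a data tensor $\mathcal X$ with entries $x_i$, $i\in\mathcal I=[I_1]\times\cdots\times[I_N]$, GCP decomposition [9] solves

$$
\min_{A_1,\dots,A_N}\ F(A)=\sum_{i\in\mathcal I}f(m_i;x_i),\qquad m_i=\sum_{r=1}^R m_{ir},\quad m_{ir}=\prod_{n=1}^N A_n(i_n,r).
\tag{1}
$$

The loss $f$ is chosen to match the data type. Large count and binary tensors are usually sparse, so both the data and the model have short descriptions. The objective is still a sum of $\prod_nI_n$ terms, because every zero contributes $g(m_i)$, where $g(m)=f(m;0)$.

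Two losses are known to escape this difficulty. For squared error, the sum over all cells is obtained from Gram matrices of the factors [5]. For the Poisson loss with identity link, it is obtained from their column sums [6]. In both cases $g$ is a polynomial. For other losses, Kolda and Hong [13] sample entries, treating zeros and nonzeros separately, and current parallel software follows this approach [16]. Pu et al. [17] sample fibers and take mirror descent steps. Liu, Wang, Cui and Xia [15] add inertia and variance reduction. Their $O(\varepsilon^{-2})$ iteration bound assumes a mirror map with Lipschitz gradient and bounded iterates, and their constants for the SAGA estimator grow with the number of fibers. Another approach changes the link [10] or approximates the likelihood [21] so that the zeros become cheap.

These works leave a basic question open. *For which GCP losses can the original objective and its gradient be computed in time close to the size of the input?* We study this question for the six losses tabulated in [15]. Table 1 summarizes the answers, with $Z=\sum_i g(m_i)$.

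**Table 1.** Cost of the sum over all cells. The symbols are defined in Section 2.

| Loss | $g(m)$ | Factors | $b$-bit precision | Relative error |
|---|---|---|---|---|
| Gaussian; Poisson, identity link | $m^2/2$; $m$ | signed; nonnegative | closed form [5, 6] | closed form |
| Bernoulli, odds link; shifted Gamma | $\log(1+m)$ | nonnegative | $S(Rb)^{O(R)}$, optimal exponent under ETH | $\tilde O(R(S+R\nu+R/\varepsilon^2))$ |
| Poisson, log link; Bernoulli, logit link | $e^m$; $\log(1+e^m)$ | signed | $I^{\Omega(N)}$ at rank 3 under ETH | $I^{\Omega(N)}$ at rank 3 under ETH |

Our contributions are as follows.

1. **High precision.** For nonnegative factors and any $g$ that is efficiently computable, analytic and of polynomial growth in a half-plane, we compute $Z$ and $\nabla Z$ deterministically (Theorem 1). For fixed rank, the time is linear in $S$ and polynomial in the order and the number of bits. For fixed order and polylogarithmic bit length, it is $I^{1+o(1)}$ whenever $R=o(\log I/\log\log I)$. Under ETH, this rank threshold cannot be improved for large orders (Theorem 4).

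2. **Every rank.** For nonnegative factors and concave nondecreasing $g$ with $g(0)=0$, we estimate the contribution of the zeros to relative error. We also estimate the scaled gradient with an error proportional to the mass of each slice (Theorem 2). The cost is polynomial in the rank and does not depend on the sizes of the factor entries. For the Bernoulli odds loss, this gives a stochastic mirror descent method whose cost is nearly linear in the input size (Theorem 3).

3. **Signed links.** For the log and logit links, we rule out such evaluation algorithms under ETH and SETH (Theorem 5).

Several ingredients come from earlier work. Separating variables by polynomial approximation is the principle of the fast multipole method [8]. It has been paired with fine-grained lower bounds for kernel matrices [1] and for matrix and tensor attention [2, 3]. Those attention algorithms need small entries. Our additional step is to approximate in high roots of the rank-one components, which makes the degree polylogarithmic in their magnitude. Our sampler combines the union estimator of Karp, Luby and Madras [12] with the monotone rounding used to count knapsack solutions [7]. The majorization in Section 4.3 is that of multiplicative updates [14]. Reductions from orthogonal vectors to the evaluation of losses and gradients appear in [4].

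Section 2 fixes notation and states the cited facts. Section 3 gives the algorithms and Section 4 analyzes them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Generalized CP decomposition of sparse tensors

Let $N\ge2$, and put

$$
\Omega=\{i:x_i\ne0\},\qquad \nu=|\Omega|,\qquad S=\sum_nI_n,\qquad \ell=\max\{N,\lceil\log_2|\mathcal I|\rceil\}.
$$

The notation $\tilde O$ hides factors polynomial in $\ell$. The *slice* $(n,j)$ is the set of cells with $i_n=j$. We write $I$ for the side length when all $I_n$ are equal.

The objective splits as

$$
F=Z+\sum_{i\in\Omega}\bigl(f(m_i;x_i)-g(m_i)\bigr),\qquad Z=\sum_{i\in\mathcal I}g(m_i).
\tag{2}
$$

The sum over $\Omega$ and its gradient cost $O(\nu NR)$ arithmetic operations, so the difficulty lies in $Z$.

The Bernoulli loss with odds link is $f(m;x)=\log(1+m)-x\log m$, and it is nonnegative. The shifted Gamma loss used in [15] has $f(m;0)=\log(m+\epsilon)$. This is again $\log(1+m)$ after rescaling $m$ and subtracting a constant.

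**Definition 1.** An instance has *$b$ bits* if $b\ge\ell$ and every factor entry is a multiple of $2^{-b}$ of absolute value at most $2^b$. A vector is computed *to $b$ bits* if every coordinate has error at most $2^{-b}$.

Theorem 1 and the lower bounds count bit operations. Theorems 2 and 3 count real arithmetic operations, comparisons, random draws, and evaluations of $g$ and $g'$.

### 2.2 Stochastic methods for GCP decomposition

We do not divide $F$ by $|\mathcal I|$. For binary data of density $\theta$, a constant model already has average loss $O(\theta\log(e/\theta))$. A fixed tolerance on the average therefore says little about sparse data. Our sampling errors are measured against the loss, the mass of a slice, or $\nu$.

Uniform sampling is expensive on this scale. Suppose a rank-one odds model equals $1$ on a cube of side $I^{1/N}$ and $0$ elsewhere, so that it predicts $I/2$ ones. A uniform entry meets the cube with probability $I^{1-N}$. A uniform fiber meets it with probability $I^{-(N-1)^2/N}$.

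### 2.3 Cited results

**Fact 1** ([19, Theorems 8.2 and 15.2]). Interpolation in $D+1$ Chebyshev points of an interval has sup-norm operator norm at most $1+\frac2\pi\log(D+1)\le D+1$. If a function is analytic and bounded by $M$ inside the Bernstein ellipse of parameter $\varrho>1$, its interpolation error is at most $4M\varrho^{-D}/(\varrho-1)$.

We take ETH and SETH in their forms for bounded-error randomized algorithms. The problem 1-in-3-SAT asks for an assignment that makes exactly one of the three literals in each clause true.

**Fact 2** ([11, 18]). 1-in-3-SAT is NP-complete. Under ETH there is $s_0>0$ such that instances with at most $v$ variables and $v$ clauses cannot be solved in time $O(2^{s_0v})$.

The problem $N$-OV gives $N$ lists of $I_0$ binary vectors. It asks for one vector from each list such that their entrywise product is zero.

**Fact 3** ([22]; see [20]). Under SETH, for every $N\ge2$ and $\delta>0$ there is $C$ such that $N$-OV in dimension $C\log I_0$ cannot be solved in time $O(I_0^{N-\delta})$.

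## 3 Input-sparsity algorithms

Factors are nonnegative in Sections 3 and 4. We use two alternative assumptions, and $g(m)=\log(1+m)$ satisfies both.

**Assumption 1.** The function $g$ is analytic on $\operatorname{Re}z>-1$ and real on $[0,\infty)$. For a constant $c_0$, it satisfies $|g(z)|+|g'(z)|\le c_0(1+|z|)^{c_0}$ on $\operatorname{Re}z\ge-1/2$. Both $g$ and $g'$ can be evaluated on $[0,\infty)$ in time polynomial in the input length and the requested number of bits.

**Assumption 2.** The function $g$ is concave and nondecreasing on $[0,\infty)$, differentiable on $(0,\infty)$, and $g(0)=0$.

### 3.1 Moments of roots

For $y\in\mathbb R^R$ and $k\in\mathbb N^R$, write $y^k=\prod_ry_r^{k_r}$.

**Algorithm 1** (input: a $b$-bit instance).

1. Set $U=2^{Nb}$ and $L=Nb+1$. Take the degree $D$ from Lemma 1.
2. Interpolate $g(U\sum_ry_r^L)$ and $g'(U\sum_ry_r^L)$ on the product Chebyshev grid of $[0,1]^R$, with degree $D$ in each variable. Call the results $\sum_kc_ky^k$ and $\sum_kc'_ky^k$.
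3. Set $Y_n(j,r)=(2^{-b}A_n(j,r))^{1/L}$. For $k\in\{0,\dots,D\}^R$, compute
$$
G_n(k)=\sum_jY_n(j,:)^k,\qquad G_{nr}(k)=\sum_jA_n(j,r)\,Y_n(j,:)^k.
$$
4. Return $\sum_kc_k\prod_nG_n(k)$ for $Z$. For $\partial Z/\partial A_n(j,r)$, return
$$
\sum_kc'_k\,Y_n(j,:)^k\prod_{n'\ne n}G_{n'r}(k).
$$

### 3.2 Sampling cells from the model

Let $\gamma$ be concave and nondecreasing with $\gamma(0)=0$, and let $0\le\chi\le\gamma$. The next algorithm estimates, for one mode $n$,

$$
\mu_{jr}=\sum_{i:\,i_n=j}\frac{m_{ir}}{m_i}\chi(m_i).
$$

Terms with $m_{ir}=0$ are read as zero throughout.

**Algorithm 2** (input: $n,\gamma,\chi$ and a sample size $s$).

1. For each $r$, apply Lemma 2 to $y(i)=\prod_{n'\ne n}A_{n'}(i_{n'},r)$. This gives an upper bound $\hat y$ that is constant on each of $\tilde O(1)$ classes.
2. For each $j,r$, give cell $i$ of slice $(n,j)$ the weight $w(i)=\gamma(A_n(j,r)\hat y(i))$. Compute the total weight $W_{jr}$ class by class.
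3. Draw $s$ independent cells with probabilities $w(i)/W_{jr}$. For each draw, compute $\xi=m_{ir}\chi(m_i)/(m_iw(i))$.
4. Return $W_{jr}$ and $\hat\mu_{jr}=(W_{jr}/s)\sum_{t=1}^s\xi_t$. If $W_{jr}=0$, return $\hat\mu_{jr}=0$.

### 3.3 Block-randomized stochastic mirror descent

Let $\mathcal X$ be binary and let $F$ be the Bernoulli odds loss. Write $d_{nj}$ for the number of ones in slice $(n,j)$. We assume $d_{nj}\ge1$. For an empty slice, a zero factor row is optimal, and the slice can be deleted.

Write $\partial F/\partial A_n(j,r)=p_{njr}-q_{njr}$, where $p$ comes from $Z$ and $q$ comes from the ones. Multiplying by $A_n(j,r)$ gives the two parts of the scaled gradient:

$$
P_{njr}=\sum_{i:\,i_n=j}\frac{m_{ir}}{1+m_i},\qquad Q_{njr}=\sum_{i\in\Omega:\,i_n=j}\frac{m_{ir}}{m_i}.
$$

**Definition 2.** The KKT residual is $\operatorname{res}(A)=\frac1N\sum_n\operatorname{res}_n(A)$, where

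$$
\operatorname{res}_n(A)=\frac1\nu\Bigl[\sum_{j,r}|P_{njr}-Q_{njr}|+\sum_jd_{nj}\max_r\Bigl(1-\frac{p_{njr}}{q_{njr}}\Bigr)_+\Bigr].
$$

The positive part is read as zero when $q_{njr}=0$.

At a point $A\ge0$ of finite loss, the residual vanishes exactly when the KKT conditions hold. Its first term measures complementarity. Its second term detects a negative partial derivative even at a zero entry. Both terms are invariant under the scaling symmetry of the CP model.

For $A>0$ and $\tau>0$, define

$$
B(A)=\sum_{i\in\Omega}\Bigl[\log(1+m_i)-\frac1R\sum_r\log m_{ir}\Bigr]\ge0,\qquad F_\tau=F+\tau B.
$$

Let $P^\Omega_{njr}$ be the part of $P_{njr}$ that comes from cells of $\Omega$. The scaled gradient of $F_\tau$ is $\tilde P-\tilde Q$, where

$$
\tilde P_{njr}=P_{njr}+\tau P^\Omega_{njr},\qquad \tilde Q_{njr}=Q_{njr}+\tau d_{nj}/R.
$$

**Algorithm 3** (input: $A^0>0$, $\varepsilon\in(0,1]$, and $\Lambda\ge1+(F(A^0)+B(A^0))/\nu$).

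1. Set $\tau=\varepsilon/9$, $K=\lceil4R\Lambda/\tau^3\rceil$ and $s=\lceil6RK/\tau\rceil$.
2. For $k=0,\dots,K-1$, choose a mode $n$ uniformly at random and do the following.
   - Compute $\tilde Q_{njr}$ and $P^\Omega_{njr}$ from the nonzeros.
   - Run Algorithm 2 with $\gamma(m)=\chi(m)=m/(1+m)$ to obtain estimates $\hat P_{jr}$ of $P_{njr}$.
   - Leave the other factors unchanged and set
$$
A_n^{k+1}(j,r)=A_n^k(j,r)\,\frac{\tilde Q_{njr}}{\hat P_{jr}+W_{jr}/s+\tau P^\Omega_{njr}}.
\tag{3}
$$
3. Return $\hat A=A^k$ for a uniformly random $k\in\{0,\dots,K-1\}$.

Update (3) is a stochastic mirror descent step of length one for the kernel $-\sum_{j,r}\tilde Q_{njr}\log A_n(j,r)$. The term $W_{jr}/s$ adds one artificial sample. It controls the reciprocal of the estimator without any bound on the iterates.

## 4 Complexity and convergence analysis

### 4.1 High-precision evaluation

**Lemma 1.** Suppose Assumption 1 holds. For some $D=O((Rb)^5)$, both interpolants in Algorithm 1 have error at most $2^{-(N+2)b-1}$ on $[0,1]^R$.

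*Proof.* Let $\varphi(y)=h(U\sum_ry_r^L)$ with $h\in\{g,g'\}$. Fix all variables but one in $[0,1]$. Let the remaining variable $z$ be complex and within distance $1/(4L)$ of $[0,1]$.

If $|z|\le1/2$, then $|Uz^L|\le1/2$. If $|z|>1/2$, then $\operatorname{Re}z>0$ and $|\sin\arg z|\le1/(2L)$. In that case $|\arg z|\le\pi/(4L)$, so $\operatorname{Re}z^L\ge0$. In both cases $|z|^L\le2$.

The argument of $h$ therefore has real part at least $-1/2$ and modulus at most $(R+1)U$. Thus $\varphi$ is analytic in $z$ and bounded by $M=2^{O(Nb+\log R)}$ on this region. The region contains the Bernstein ellipse of $[0,1]$ with $\varrho=1+1/(2L)$.

Let $\mathsf I_r$ denote interpolation in variable $r$. Then

$$
\varphi-\mathsf I_1\cdots\mathsf I_R\varphi=\sum_r\mathsf I_1\cdots\mathsf I_{r-1}(\varphi-\mathsf I_r\varphi).
$$

By Fact 1, the error is at most $8RLM(D+1)^{R-1}e^{-D/(3L)}$. Since $N\le b$, we have $L\le b^2+1$ and $\log M=O(b^2+\log R)$. A sufficiently large constant multiple of $(Rb)^5$ is therefore a valid choice of $D$. ∎

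**Theorem 1.** Under Assumption 1, Algorithm 1 computes $Z$ and $\nabla Z$ to $b$ bits, on every $b$-bit instance with nonnegative factors, in $S(Rb)^{O(R)}$ bit operations.

*Proof.* Put $y_{ir}=\prod_nY_n(i_n,r)\in[0,1]$. Then $m_i=U\sum_ry_{ir}^L$ and $y_i^k=\prod_nY_n(i_n,:)^k$. Summing over cells gives $\sum_iy_i^k=\prod_nG_n(k)$. The first output is therefore $Z$ with $g$ replaced by its interpolant.

Similarly, the second output is

$$
\frac{\partial Z}{\partial A_n(j,r)}=\sum_{i:\,i_n=j}g'(m_i)\prod_{n'\ne n}A_{n'}(i_{n'},r)
$$

with $g'$ replaced by its interpolant. There are at most $2^b$ cells, and each product is at most $2^{Nb}$. By Lemma 1, every output has error at most $2^{-b-1}$ in exact arithmetic.

There are $(D+1)^R=(Rb)^{O(R)}$ exponents $k$. The coefficients are obtained by applying an inverse Vandermonde matrix along each axis of the grid. The remaining work is $S\cdot\operatorname{poly}(R,b)$ operations per exponent.

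The interpolation nodes are at least $D^{-2}$ apart, so the entries of that inverse are at most $2^{O(D\log D)}$. Each output is thus a sum of $2^{\operatorname{poly}(R,b)}$ products, each with $\operatorname{poly}(R,b)$ factors of size at most $2^{\operatorname{poly}(R,b)}$. A working precision of $\operatorname{poly}(R,b)$ bits keeps the rounding error below $2^{-b-1}$. ∎

### 4.2 Relative-error evaluation at every rank

**Lemma 2.** Let $y(i)=\prod_na_n(i_n)$ be a nonnegative rank-one tensor on any nonempty subset of the modes. In $\tilde O(S)$ operations, one can partition its cells into $O(N\ell)$ classes of known sizes and construct a function $\hat y$, constant on each class, such that:

- (a) $\hat y\ge y$;
- (b) $\sum_i\gamma(\hat y(i))\le e\sum_i\gamma(y(i))$ for every nonnegative nondecreasing $\gamma$;
- (c) a uniform cell of any class can be drawn in $\tilde O(1)$ operations.

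*Proof.* Put $\eta=1/(2N)$. We first define a merging step. Its input is a set of at most $2^\ell$ elements, partitioned into groups, each with a known size and a value.

Sort the groups by decreasing value, and let $c_1<c_2<\cdots$ be their cumulative sizes. Starting from the first unassigned group $t$, form a class from all groups $t'\ge t$ with $c_{t'}\le(1+\eta)c_t$. Give this class the value of group $t$, and repeat. The numbers $c_t$ at successive starting groups grow by a factor greater than $1+\eta$. Hence there are $O(N\ell)$ classes, and no value decreases.

Fix a threshold $x$. If any new value is at least $x$, let $t$ be the starting group of the last class with such a value. At most $(1+\eta)c_t$ elements have new value at least $x$, and at least $c_t$ elements had old value at least $x$. On a finite set of values, $\gamma$ is a nonnegative combination of indicators of the form $\mathbf 1[\,\cdot\ge x]$. Merging therefore multiplies the sum of $\gamma$ by at most $1+\eta$.

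Apply this step to each vector $a_n$, starting from singleton groups. Then add the modes one at a time. Each pair consisting of a current class and a class of the next mode forms a group, whose size and value are the corresponding products. Merge these groups before adding another mode.

There are at most $2N$ merges. With the other coordinates fixed, each merge acts on a nondecreasing function of the form $x\mapsto\gamma(cx)$. The total factor is at most $(1+\eta)^{2N}\le e$, which proves (b). Property (a) holds at every step.

The cost is that of sorting the vectors and at most $N$ lists of $O(N^2\ell^2)$ groups. For (c), choose a group within the class in proportion to its size, and recurse on its two parts. A class of a single mode is an interval of a sorted list. ∎

**Lemma 3.** In Algorithm 2, put $\Gamma_j=\sum_{i:\,i_n=j}\gamma(m_i)$. Then $0\le\xi\le1$ and

$$
W_{jr}\le e\Gamma_j,\qquad \mathbb E\hat\mu_{jr}=\mu_{jr},\qquad \operatorname{Var}\hat\mu_{jr}\le e\Gamma_j\mu_{jr}/s.
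$$

The algorithm uses $\tilde O(RS+R^2sI_n)$ operations.

*Proof.* Concavity makes $\gamma(m)/m$ nonincreasing. Together with Lemma 2(a), this gives

$$
\frac{m_{ir}}{m_i}\chi(m_i)\le\frac{m_{ir}}{m_i}\gamma(m_i)\le\gamma(m_{ir})\le w(i).
\tag{4}
$$

So $\xi\in[0,1]$, cells of weight zero contribute nothing, and the estimator is unbiased. Lemma 2(b), applied to $x\mapsto\gamma(A_n(j,r)x)$, gives $W_{jr}\le e\sum_{i_n=j}\gamma(m_{ir})\le e\Gamma_j$. Since $\xi^2\le\xi$, the variance is at most $W_{jr}\mu_{jr}/s$.

A draw selects a class and then a uniform cell in it. Computing $m_i$ at that cell costs $O(NR)$. ∎

A small relative error in $Z$ need not be a small relative error in $F$, because the two parts of (2) can nearly cancel. We therefore estimate $Z_0=\sum_{i\notin\Omega}g(m_i)$ directly.

**Theorem 2.** Suppose Assumption 2 holds, the factors are nonnegative, and $\varepsilon\in(0,1]$.

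(i) An unbiased estimate of $Z_0$ with standard deviation at most $\varepsilon Z_0$ can be computed in $\tilde O(R(S+R\nu+R/\varepsilon^2))$ operations. If $f\ge0$ and $F<\infty$, the same holds for $F$.

(ii) Let $P_{njr}=\sum_{i_n=j}m_{ir}g'(m_i)$. In $\tilde O(R^3S/\varepsilon^2)$ operations, one can compute unbiased estimates such that, for every slice,

$$
\mathbb E\sum_r|\hat P_{njr}-P_{njr}|\le\varepsilon\sum_{i:\,i_n=j}g(m_i).
$$

For $g(m)=\log(1+m)$, the right side can be replaced by $\varepsilon\sum_rP_{njr}$.

*Proof.* (i) If $2\nu\ge|\mathcal I|$, compute the sum directly. Otherwise, write

$$
Z_0=\sum_r\sum_{i\notin\Omega}t_{ir},\qquad t_{ir}=\frac{m_{ir}}{m_i}g(m_i)\le g(m_{ir}).
$$

For each $r$, find a set $\mathcal T_r$ of $2\nu$ cells with the largest values of $m_{ir}$. This takes $\tilde O(S+\nu)$ operations. Sort the factor columns and run best-first search on the grid of sorted positions, in which each cell has at most $N$ successors. Let $\theta_r$ be the smallest of these values, with $\theta_r=\infty$ if $\nu=0$.

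Sum the terms with $i\in\mathcal T_r\setminus\Omega$ exactly, at a total cost of $\tilde O(R^2\nu)$. For the other terms, put $\gamma_r(y)=g(\min\{y,\theta_r\})$. At least $\nu$ cells of $\mathcal T_r$ lie outside $\Omega$, and each has $g(m_{ir})\ge g(\theta_r)$. Hence

$$
\sum_{i\in\Omega}\gamma_r(m_{ir})\le\sum_{i\notin\Omega}g(m_{ir}),\qquad\text{and so}\qquad\sum_{i\in\mathcal I}\gamma_r(m_{ir})\le2Z_0.
$$

Apply Lemma 2 to $y(i)=m_{ir}$ on all modes. The weights $\gamma_r(\hat y(i))$ have total $W_r\le2eZ_0$. They dominate $t_{ir}$ outside $\mathcal T_r$. Draw $s$ cells in proportion to these weights, and average

$$
W_r\,t_{ir}\,\mathbf 1[i\notin\Omega\cup\mathcal T_r]\big/\gamma_r(\hat y(i)).
$$

If $W_r=0$, the remaining terms vanish and no sampling is needed. The average is unbiased for the remaining terms. Its variance is at most $W_r/s$ times their sum, as in Lemma 3.

With independent samples for different $r$, the total variance is at most $2eZ_0^2/s$. Take $s=\lceil2e/\varepsilon^2\rceil$. Adding $\sum_{i\in\Omega}f(m_i;x_i)$ exactly gives the claim for $F$, since $Z_0\le F$.

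(ii) Run Algorithm 2 in every mode with $\gamma=g$ and $\chi(m)=mg'(m)\le g(m)$. Since $\sum_rP_{njr}\le\Gamma_j$, Lemma 3 and the Cauchy–Schwarz inequality give

$$
\mathbb E\sum_r|\hat P_{njr}-P_{njr}|\le\sum_r\sqrt{e\Gamma_jP_{njr}/s}\le\Gamma_j\sqrt{eR/s}.
$$

Take $s=\lceil eR/\varepsilon^2\rceil$. For $g(m)=\log(1+m)$, use $\gamma=\chi=m/(1+m)$ instead. Then $\Gamma_j=\sum_rP_{njr}$. ∎

### 4.3 Convergence of the mirror descent method

Define

$$
V(A)=\nu+F_\tau(A),\qquad h_n^2=\sum_{j,r}\Bigl(\sqrt{\tilde Q_{njr}}-\sqrt{\tilde P_{njr}}\Bigr)^2,\qquad H(A)=\frac1N\sum_nh_n^2.
$$

Let $\mathbb E_k$ denote expectation conditional on $A^k$.

**Lemma 4.** The iterates of Algorithm 3 are positive and satisfy

$$
\mathbb E_kV(A^{k+1})\le\Bigl(1+\frac{2eR}s\Bigr)V(A^k)-\frac12H(A^k).
$$

*Proof.* The numerator and denominator in (3) are positive, so positivity is preserved. Fix the sampled mode $n$, and let $\rho_{jr}$ be the multiplier in (3). The new model entry is $m_i'=\sum_rm_{ir}\rho_{i_nr}$. Concavity of the logarithm gives

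$$
\log\frac{1+m_i'}{1+m_i}\le\sum_r\frac{m_{ir}}{1+m_i}(\rho_{i_nr}-1),\qquad
-\log\frac{m_i'}{m_i}\le-\sum_r\frac{m_{ir}}{m_i}\log\rho_{i_nr}.
$$

Summing these inequalities, and including the terms of $\tau B$, we obtain

$$
V(A^{k+1})-V(A^k)\le\sum_{j,r}\bigl[\tilde P_{njr}(\rho_{jr}-1)-\tilde Q_{njr}\log\rho_{jr}\bigr].
\tag{5}
$$

Fix $j,r$ and omit the indices. Put $w=W/s$ and $T=\hat P+w=w(1+\sum_t\xi_t)$. The $\xi_t$ are independent, lie in $[0,1]$, and have mean $a=P/W$. The function $x\mapsto1/(1+x)$ is convex, so replacing each $\xi_t$ by a Bernoulli variable with mean $a$ can only increase $\mathbb E[1/T]$. Therefore

$$
\mathbb E\frac1T\le\frac1w\,\mathbb E\frac1{1+\operatorname{Bin}(s,a)}=\frac{1-(1-a)^{s+1}}{w(s+1)a}\le\frac1P.
$$

Let $c=\tau P^\Omega$. The function $x\mapsto x/(1+cx)$ is concave and increasing, so Jensen's inequality gives $\mathbb E[1/(T+c)]\le1/\tilde P$. It also gives $\mathbb E\log(T+c)\le\log(\tilde P+w)$. Since $\rho=\tilde Q/(T+c)$,

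$$
\begin{aligned}
\mathbb E\bigl[\tilde P(\rho-1)-\tilde Q\log\rho\bigr]
&\le\tilde Q-\tilde P+\tilde Q\log\frac{\tilde P+w}{\tilde Q}\\
&\le w-\Bigl(\sqrt{\tilde Q}-\sqrt{\tilde P+w}\Bigr)^2\\
&\le2w-\frac12\Bigl(\sqrt{\tilde Q}-\sqrt{\tilde P}\Bigr)^2.
\end{aligned}
$$

The second line uses $\log x\le2(\sqrt x-1)$. The third uses $(\sqrt{\tilde P+w}-\sqrt{\tilde P})^2\le w$.

Finally, Lemma 3 gives

$$
\sum_{j,r}W_{jr}\le eR\sum_i\frac{m_i}{1+m_i}\le eR\Bigl(\nu+\sum_{i\notin\Omega}\log(1+m_i)\Bigr)\le eRV(A^k).
$$

Substitute these bounds in (5) and average over $n$. ∎

**Lemma 5.** If $A>0$ and $0<\tau\le1/9$, then $\operatorname{res}(A)\le3\tau+H/\nu+3\sqrt{RH/(\tau\nu)}$.

*Proof.* Fix $n$. We have $\sum_{j,r}\tilde Q\le2\nu$ and $\sum_{j,r}P^\Omega\le\nu$. Also,

$$
|\tilde P-\tilde Q|\le\Bigl(\sqrt{\tilde P}-\sqrt{\tilde Q}\Bigr)^2+2\sqrt{\tilde Q}\,\Bigl|\sqrt{\tilde P}-\sqrt{\tilde Q}\Bigr|.
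$$

By the Cauchy–Schwarz inequality,

$$
\sum_{j,r}|P-Q|\le2\tau\nu+h_n^2+2\sqrt{2\nu}\,h_n.
$$

Next, $\tilde P\le(1+\tau)P$ and $\tilde Q\ge Q$ imply $p/q=P/Q\ge(1-\tau)\tilde P/\tilde Q$. Using $\tilde Q\ge\tau d_{nj}/R$, we get

$$
\Bigl(1-\frac pq\Bigr)_+\le\tau+\Bigl(1-\frac{\tilde P}{\tilde Q}\Bigr)_+\le\tau+2\sqrt{\frac R{\tau d_{nj}}}\,\Bigl|\sqrt{\tilde Q}-\sqrt{\tilde P}\Bigr|.
$$

Take the maximum over $r$, multiply by $d_{nj}$, and sum over $j$. The result is at most $\tau\nu+2\sqrt{R\nu/\tau}\,h_n$.

Since $2\sqrt2\le\sqrt{R/\tau}$, the two bounds give $\operatorname{res}_n\le3\tau+h_n^2/\nu+3h_n\sqrt{R/(\tau\nu)}$. Averaging over $n$ and applying Jensen's inequality proves the claim. ∎

**Theorem 3.** For the Bernoulli odds loss, any binary tensor without empty slices, and any positive starting point, the output of Algorithm 3 satisfies

$$
\mathbb E\operatorname{res}(\hat A)\le\varepsilon,\qquad\mathbb EF(\hat A)\le F(A^0)+\varepsilon\Lambda\nu.
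$$

The number of operations is

$$
\tilde O\bigl(R^2\Lambda\nu\,\varepsilon^{-3}+R^5\Lambda^2S\,\varepsilon^{-7}\bigr).
$$

If all entries of $A^0$ lie between $\frac12\lambda$ and $\lambda$, where $\lambda=(\nu/(R|\mathcal I|))^{1/N}$, one may take $\Lambda=O(\ell+\log R)$.

*Proof.* Write $V_0=V(A^0)\le\Lambda\nu$. The choice of $s$ gives $2eR/s\le\tau/K$. By Lemma 4, $\mathbb EV(A^k)\le e^\tau V_0\le(1+2\tau)V_0$ for $k\le K$. Consequently,

$$
\mathbb EF(A^k)\le F_\tau(A^0)+2\tau V_0\le F(A^0)+3\tau\Lambda\nu.
$$

Summing Lemma 4 over $k$ gives

$$
\frac12\sum_{k<K}\mathbb EH(A^k)\le V_0+\tau(1+2\tau)V_0\le2V_0.
$$

Thus $\mathbb EH(\hat A)/\nu\le4\Lambda/K\le\tau^3/R$. Lemma 5 and Jensen's inequality give $\mathbb E\operatorname{res}(\hat A)\le7\tau\le\varepsilon$.

By Lemma 3, an iteration costs $\tilde O(R\nu+R^2sS)$. Substituting $K$ and $s$ gives the operation count.

For the stated initialization, $\sum_im_i\le\nu$ and $m_{ir}\ge2^{-N}\nu/(R|\mathcal I|)$. Hence $F(A^0)$ and $B(A^0)$ are both $O(\nu(\ell+\log R))$. ∎

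## 5 Lower bounds

By (2), lower bounds for $Z$ are lower bounds for the GCP objective, already when $\mathcal X=0$.

We use one encoding of 1-in-3-SAT for both kinds of link. Take an instance with $v$ variables and at most $v$ clauses, padded so that $N$ divides $v$. Split the variables into $N$ equal groups, and let $i_n$ range over the assignments to group $n$. Then $I=2^{v/N}$, $\ell=v$, and the cells are the full assignments.

The number of true literals in clause $c$ has the form

$$
t_c(i)=\sum_nt_{cn}(i_n)\in\{0,1,2,3\}.
$$

A cell is a solution exactly when $t_c(i)=1$ for all $c$. The factor matrices built below from these functions can be written down in time $2^{v/N}\operatorname{poly}(v)$.

### 5.1 The odds link

**Theorem 4.** Let $g(m)=\log(1+m)$, with nonnegative factors. The following bounds hold for computing $Z$ to $b$ bits, and also for computing $\nabla Z$ to $b$ bits.

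(i) Under ETH there is $c>0$ such that, for every sufficiently large fixed $N$, time $O(I^{cN})$ is impossible on instances with $R=O(\log I/\log\log I)$ and $b=O(\log^2I)$. Moreover, no algorithm runs in time $S^{O(1)}b^{cR}$ for all orders, with the exponent of $S$ independent of $N$.

(ii) Under SETH, for every fixed $N\ge2$ and $\delta>0$, time $O(I^{N-\delta})$ is impossible on instances with $R=O(\log I)$ and $b=O(\log I)$. The constant in the bound on $R$ depends on $N$ and $\delta$.

*Proof.* Given a model with entries $m_i$, append a component whose factor entries all equal one. This increases $Z$ by

$$
\Delta=\sum_i\log\Bigl(1+\frac1{1+m_i}\Bigr).
$$

The partial derivatives with respect to the new column of $A_1$ sum to

$$
\Delta'=\sum_i\frac1{2+m_i}.
$$

Both numbers lie between $\sum_i1/(2+m_i)$ and $\sum_i1/(1+m_i)$. Two evaluations of $Z$ give $\Delta$, and one gradient gives $\Delta'$.

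(i) Divide the clauses into $d=O(v/\log v)$ packs, each of size at most $\log_4v$. Number the clauses in each pack by $\operatorname{pos}(c)=0,1,\dots$. For pack $k$, put

$$
\sigma_k(i)=\sum_{c\text{ in pack }k}4^{\operatorname{pos}(c)}\bigl(t_c(i)-1\bigr).
$$

By uniqueness of base-four expansions, $i$ is a solution exactly when every $\sigma_k(i)$ is zero. Each $\sigma_k$ is a sum of $N$ integer functions, one per mode, of absolute value less than $v$. Therefore

$$
m_i=\sum_{k=1}^d\bigl(4^{v\sigma_k(i)}+4^{-v\sigma_k(i)}\bigr)
$$

is a nonnegative model with $2d$ components and $b=2v^2$.

A solution has $m_i=2d$, and every other cell has $m_i\ge4^v$. Hence $\Delta,\Delta'\ge1/(2d+2)$ if a solution exists, and $\Delta,\Delta'\le2^{-v}$ otherwise. For large $v$, $b$-bit precision distinguishes these cases.

Now $I^{cN}=2^{cv}$, $S=N2^{v/N}$, and $b^{cR}=2^{O(cv)}$, with an absolute constant in the last exponent. For small $c$ and large $N$, either proposed running time contradicts Fact 2.

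(ii) Use the $N$ lists of an $N$-OV instance as factor matrices, and multiply $A_1$ by $2^{\ell+3}$. An orthogonal tuple has $m_i=0$, and every other tuple has $m_i\ge2^{\ell+3}$. Thus $\Delta,\Delta'\ge1/2$ if there is an orthogonal tuple, and $\Delta,\Delta'\le1/8$ otherwise. Take $b=\ell+5$ and apply Fact 3. ∎

**Remark 1.** The quantity $\Delta'$ is a sum of positive partial derivatives. The same proof therefore rules out a factor-two approximation of every entry of $\nabla Z$ within these time bounds. This is why Theorem 2(ii) measures the error against the total for a slice.

### 5.2 The log and logit links

**Theorem 5.** Let $g(m)=e^m$ or $g(m)=\log(1+e^m)$, with signed factors.

(i) At rank three, it is NP-hard to distinguish $Z\le1/|\mathcal I|$ from $Z\ge|\mathcal I|$ when $N$ is part of the input. Under ETH there is $c>0$ such that, for every sufficiently large fixed $N$, this cannot be done in time $O(I^{cN})$, even with $b=O(\log I\log\log I)$.

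(ii) Fix $N\ge2$, $0\le\alpha<N-1$ and $\delta>0$. Under SETH, no algorithm distinguishes $Z\le I^{-N}$ from $Z\ge I^\alpha/2$ in time $O(I^{N-\alpha-\delta})$, even with $R=O(\log I)$ and all $m_i\in[-O(\log^2I),0]$. The constants depend on $N$, $\alpha$ and $\delta$. On these instances, $O(I^{N-\alpha})$ uniformly sampled cells suffice.

*Proof.* Both functions satisfy $m\le g(m)\le e^m$ and $g(0)\ge1/2$.

(i) Assign a distinct prime $w_c=O(v\log v)$ to each clause. Put

$$
y(i)=\prod_cw_c^{t_c(i)},\qquad T=\prod_cw_c.
$$

The tensor $y$ has rank one, and $y(i)=T$ exactly at the solutions. Define

$$
m_i=2^v\bigl(1-2(y(i)-T)^2\bigr).
$$

This is a linear combination of the rank-one tensors $1$, $y$ and $y^2$. Its factor entries are integers with $O(v\log v)$ bits.

A solution contributes at least $2^v=|\mathcal I|$ to $Z$. If there is no solution, then $Z\le2^ve^{-2^v}\le2^{-v}$. Taking $N=v$ proves NP-hardness. Taking $N$ fixed and applying Fact 2 proves the ETH bound.

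(ii) Start with an $N$-OV instance whose lists have length $I_0$. Repeat every vector $u=\lceil I_0^{\alpha/(N-\alpha)}\rceil$ times, so that $I=uI_0$. Then $u^N\ge I^\alpha$ and $I^{N-\alpha}=O(I_0^N)$. Use these lists as factor matrices, and multiply $A_1$ by $-2\ell$.

An orthogonal tuple gives $u^N$ cells with $m_i=0$, so $Z\ge I^\alpha/2$. If there is no orthogonal tuple, then $Z\le2^\ell e^{-2\ell}\le I^{-N}$.

Writing the instance takes time $\tilde O(I_0^{N/(N-\alpha)})$. The exponent is less than $N$, because $N-\alpha>1$. The proposed algorithm would therefore solve $N$-OV in time $O(I_0^{N-\delta'})$ for some $\delta'>0$ independent of the dimension constant. This contradicts Fact 3.

For the upper bound, $g(m_i)\in[0,1]$ on these instances. The value at a uniform cell has mean $Z/I^N$ and variance at most that mean. By Chebyshev's inequality, $O(I^{N-\alpha})$ samples distinguish the two cases with constant success probability. ∎

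For example, take $N=3$ and $\alpha=1$. Deciding whether a logit model has $Z$ negligible or at least of order $I$ then needs time $I^{2-o(1)}$ under SETH. For the odds link, Theorem 2 answers the same question in nearly linear time at any polylogarithmic rank.

## 6 Conclusion

For sparse binary data under the odds link, the zeros do not force a pass over the whole tensor. They can be summed to high precision in nearly linear time at small rank, and to relative error at every rank. This is enough to run stochastic mirror descent with a KKT guarantee measured per nonzero. Under ETH and SETH, the log and logit links admit no comparable worst-case evaluation algorithms.

The results are theoretical, and we report no experiments. The exponential dependence on the rank limits Algorithm 1 to small ranks. Theorem 3 concerns first-order conditions and does not give global optimality. The lower bounds concern evaluation at worst-case factors, so they leave room for faster methods on particular data sets. They also leave open the exact complexity of the signed links when both the order and the rank are small constants.
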